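# Fast Manhattan Sketches for Piecewise Polynomial Updates in Optimal Space

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Nelson and Woodruff showed how to $(1\pm\varepsilon)$-approximate the $\ell_1$ norm in a turnstile stream using $O^*(\varepsilon^{-2})$ space and $O^*(1)$ update time, where each update changes one coordinate and $O^*$ hides polylogarithmic factors. We allow one update to add a polynomial to all entries in an axis-parallel box of an array $x$ indexed by $[n]^d$. For fixed dimension, fixed degree and fixed rational $0<p<2$, we give a 1-pass algorithm that $(1\pm\varepsilon)$-approximates $\|x\|_p^p$ with probability $2/3$. It uses $O(\varepsilon^{-2}\log(nmM))$ bits and has worst-case update time $\log^{O(1)}n$. Here $m$ is the number of updates and $M$ bounds their integer coefficients. The space is optimal up to a constant factor whenever $\min\{n,m\}\ge\varepsilon^{-2-\gamma}\log(nmM)$ for a fixed $\gamma>0$.

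**Keywords:** streaming, sketching, range updates, splines

## 1. INTRODUCTION

Numerical data sets are usually compared through functions built from them, such as histograms, cumulative distributions and smoothed densities. The $\ell_1$ distance between these functions is a standard statistic, but one record then affects many coordinates at once. For example:

- The earth mover's distance between two equal-size multisets on a line is the $\ell_1$ distance between their cumulative counts. Inserting a point adds a constant to an interval.
- A kernel density estimate with the product Epanechnikov kernel is a sum of bumps. Inserting a point adds to a box a polynomial that is quadratic in each variable.
- The discrepancy function of a point set is its cumulative count minus a multiple of the volume. Inserting a point adds a constant to one box and a multilinear function to the whole domain.

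Fast $\ell_1$ sketches, beginning with that of Nelson and Woodruff [21], spend time proportional to the volume of the box on such a change. The published methods that treat an entire range at once have update times polynomial in $1/\varepsilon$.

We study the following model. Write $[n]=\{0,\dots,n-1\}$. An array $x$ indexed by $[n]^d$ starts at zero and receives at most $m$ *polynomial box updates*. Such an update consists of an axis-parallel box $Q$ and a polynomial $f$ of degree at most $q$ in each variable, with integer coefficients in $[-M,M]$. It performs $x_i\leftarrow x_i+f(i)$ for every $i\in Q$. Updates may overlap and cancel arbitrarily. The turnstile model is the case where $q=0$ and every box is a single point.

**Our Main Contribution.**

**Theorem 1.** *Fix integers $d\ge1$ and $q\ge0$, and a rational $0<p<2$. For every $0<\varepsilon<1/2$ there is a 1-pass algorithm for polynomial box updates that outputs $(1\pm\varepsilon)\|x\|_p^p$ with probability at least $2/3$. It uses $O(\varepsilon^{-2}\log(nmM))$ bits, including random seeds and working memory. With words of $\Theta(\log(nmM))$ bits, its worst-case update time is $\log^{O(1)}n$ and its reporting time is $O^*(\varepsilon^{-2})$.*

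The space bound has a single logarithm in every fixed dimension, and no additive term. Section 5 shows that it is tight when $\min\{n,m\}\ge\varepsilon^{-2-\gamma}\log(nmM)$ for a fixed $\gamma>0$. The theorem applies to the three examples above, evaluated on the grid and scaled to integers, under both insertions and deletions.

The exponent in the update time depends on $d$ and $p$, and grows as $p\to2$. For streams containing only point updates, the algorithm of [14] remains faster than ours.

**Notation:** $O^*(f)$ means $f\cdot\log^{O(1)}(nmM/\varepsilon)$. Hidden constants may depend on $d$, $q$ and $p$.

### 1.1 Previous Work

| Paper | Space | Update time | Updates | $p$ |
|---|---|---|---|---|
| [21] | $O^*(\varepsilon^{-2})$ | $O^*(1)$ | points | $1$ |
| [14] | $O(\varepsilon^{-2}\log(mM)+\log\log n)$ | $O(\log^2\frac1\varepsilon\log\log\frac1\varepsilon)$ | points | $(0,2)$ |
| [10, 19] | $O^*(\varepsilon^{-2})$ | $O^*(\varepsilon^{-2})$ | constants on intervals | $1$ |
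| [23] | $O^*(\varepsilon^{-O(1)})$ | $O^*(\varepsilon^{-O(1)})$ | constants on boxes | $(0,2)$ |
| this work | $O(\varepsilon^{-2}\log(nmM))$ | $\log^{O(1)}n$ | polynomials on boxes | rational in $(0,2)$ |

*Figure 1: Estimating $\|x\|_p^p$ for $0<p<2$, in fixed dimension and degree.*

Indyk's stable sketch [12] has $\Theta(\varepsilon^{-2})$ counters and changes all of them on each update. Kane, Nelson and Woodruff [15] made its space optimal. Nelson and Woodruff [21] obtained polylogarithmic update time for $\ell_1$ in nearly optimal space. Kane, Nelson, Porat and Woodruff [14] then obtained optimal space and fast updates together, for all $0<p<2$. For polynomially small $\varepsilon$, Kacham, Pagh, Thorup and Woodruff [13] reduced the update time to $O(\log n)$. All these results concern point updates.

For intervals, one can generate range sums of Cauchy variables from the top of a dyadic tree downwards. This was proposed by Gilbert et al. [10] and developed by Meng, Wang, Xu and Ogihara [19]. Mahalanabis and Štefankovič [18] used Cauchy projections to compare piecewise polynomial densities on the line. These methods process each of the $\Omega(\varepsilon^{-2})$ projections separately.

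In higher dimensions, the Haar transform handles box updates for $\ell_2$ because it preserves that norm [8, 20]. Range summation of Cauchy variables is left open in [20]. Tirthapura and Woodruff [23] estimate frequency moments of streams of boxes, with time and space polynomial in $1/\varepsilon$.

### 1.2 Our Techniques

Consider $p=1$. Replace each coordinate $i$ by many samples $x_i/s$, where the values $s$ are scattered with unit density on the positive axis. The sum of $1-\cos(tx_i/s)$ over all samples has expectation proportional to $t\|x\|_1$, and one hash table suffices to estimate it. This combines the LePage series [17], precision sampling [2] and the cosine estimator of [15]; see also [9, 22]. The difficulty is that an update changes too many samples.

We expand $x$ in a randomly shifted hierarchical interpolation system (cf. [6]), in which an update changes few coefficients. Each coefficient is sent only to the roughly $B=\log^{O(1)}n$ samples of largest weight in its box. This truncation is too severe for heavy coefficients, so we recover those separately and restore more of their samples at reporting time. Separating heavy from light items follows [21]. Recovering only $\varepsilon^{-2}/\log^{O(1)}n$ of them, to save space, follows [14].

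Our bound on the remaining bias is only inverse polylogarithmic, which may be far larger than $\varepsilon$. We remove the bias with a telescoping sum, as in multilevel Monte Carlo [11]. Woodruff, Xie and Zhou [24] recently used such sums for norm estimation, with separate instances for the different accuracies. In our setting the more accurate instances would be too slow to maintain.

The main observation is that they are not needed. *Doubling $B$ has exactly the same effect on the relative bias as halving $t$*, and $t$ can be chosen after the stream ends. Two hash tables, truncated at $B$ and at $2B$, therefore supply every term of the telescoping sum. Each term is estimated by a difference estimator, in the spirit of [25], whose error decreases with the load of the table.

## 2. PRELIMINARIES

Logarithms are base 2 unless written $\ln$. By padding, $n$ is a sufficiently large power of two. Let $F=\|x\|_p^p$ at the time of the query. The algorithm outputs $0$ when $x=0$, so the analysis assumes $F>0$.

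Let $R=\Theta(\varepsilon^{-2})$ be a sufficiently large power of two. It suffices to achieve error $O(F/\sqrt R)$. We assume $R\le n^d$ until the end of Section 4. Put

$$\beta=\frac2p-1>0,\qquad \phi(y)=1-\cos y,\qquad \Psi(z)=\sum_u\phi(z_u),$$

$$\kappa=\int_0^\infty\phi(s^{-1/p})\,ds=\frac{\pi}{2\Gamma(p)\sin(\pi p/2)}.$$

The function $\sqrt{\phi(y)}=\sqrt2\,|\sin(y/2)|$ is $(1/\sqrt2)$-Lipschitz. Hence

$$\phi(y)\le2\phi(y')+(y-y')^2,\qquad (\phi(y)-\phi(y'))^2\le(y-y')^2(\phi(y)+\phi(y')).\tag{1}$$

For a function $f$ on $[n]^d\times(0,\infty)$ we abbreviate $\int f=\sum_i\int_0^\infty f(i,s)\,ds$.

## 3. $\ell_p$ STREAMING ALGORITHM

In this section we use exact real arithmetic and prove correctness. Section 4 treats precision, time and space.

### 3.1 The expansion: turning a box update into few coefficient updates

**Lemma 2.** *A uniformly random $\xi\in[n]^d$ determines functions $e_\alpha$ on $[n]^d$ and linear functionals $c_\alpha=c_\alpha(x)$, divided into $L=O(\log^dn)$ layers, with the following properties.*

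1. *$x=\sum_\alpha c_\alpha e_\alpha$, and the $c_\alpha$ are integers.*
2. *$|e_\alpha|=O(1)$, and $e_\alpha$ vanishes outside a product $Q_\alpha$ of dyadic intervals. The boxes of one layer are translates of each other and partition $[n]^d$.*
3. *An update changes $O(L)$ coefficients. They and their increments can be computed in $\log^{O(1)}n$ time.*
4. *With probability at least $0.99$, $\sum_\alpha|Q_\alpha||c_\alpha|^p=O(LF)$.*

*Proof.* First let $d=1$. Let $\nu$ be the least power of two exceeding $q$, and write $n=\nu2^\ell$. For $0\le j\le\ell$, a *level-$j$ interval* is a dyadic interval of length $\nu2^j$. Its *nodes* are its $\nu$ points congruent to $\xi$ modulo $2^j$.

On each level-$j$ interval, let $P_jx$ be the polynomial of degree less than $\nu$ that agrees with $x$ at the nodes. Set $P_{\ell+1}=0$. Since $P_0$ is the identity,

$$x=\sum_{j=0}^{\ell}(P_j-P_{j+1})x.$$

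On a level-$j$ interval $I$, the $j$th summand is a polynomial of degree less than $\nu$. Expand it in the Lagrange basis of the nodes of $I$. The basis polynomials, extended by zero outside $I$, are the $e_\alpha$. The values of the summand at the nodes are the $c_\alpha$. A layer is specified by the level and the rank of the node within its interval.

The nodes are equally spaced, so $|e_\alpha|\le\nu^{\nu-1}$. Each $c_\alpha$ is a linear combination of values of $x$ at the nodes of $I$ and of its parent. The weights on the parent's nodes are, up to sign, Lagrange polynomials for $0,\dots,\nu-1$ evaluated at multiples of $1/2$ in $(-1,\nu)$. They are therefore bounded, and their denominators divide $2^{\nu-1}(\nu-1)!$. Multiply every $c_\alpha$ by this constant and divide every $e_\alpha$ by it.

For general $d$, take tensor products of the one-dimensional systems. This gives properties 1 and 2.

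In one dimension, a coefficient below the top level vanishes on any function that is a single polynomial of degree less than $\nu$ on the parent interval. Thus a monomial restricted to an interval has nonzero coefficients on at most four intervals per level, namely those whose parent contains an endpoint. An update is a linear combination of tensor products of such functions. Each increment is computed from $O(1)$ values of the update. This gives property 3.

Finally, fix a layer with levels $j_1,\dots,j_d$. Let $\Lambda$ be the set of points congruent to $\xi$ modulo $(2^{j_1},\dots,2^{j_d})$. Each coefficient of the layer combines $O(1)$ values of $x$ on $\Lambda$ with bounded weights, and each value is used $O(1)$ times. If the boxes of the layer have volume $v$, the layer contributes $O(v\sum_{i\in\Lambda}|x_i|^p)$ to the sum in property 4. Since $\Pr[i\in\Lambda]=\nu^d/v$, this has expectation $O(F)$. Sum over the layers and apply Markov's inequality. ∎

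We find the heavy coefficients with known tools.

**Theorem 3 ([14, Theorem 1] and [7]).** *Let $c$ be an integer vector of dimension $n^{O(1)}$ under point updates, whose number and magnitudes are $(nmM)^{O(1)}$, and let $2\le K\le n^d$. With probability $1-1/(100L)$ one can find an integer vector $\hat c$ with at most $2K$ nonzero entries such that $\|c-\hat c\|_\infty^p\le\|c\|_p^p/K$. The update time is $\log^{O(1)}n$. The reporting time and the number of words are $K\log^{O(1)}n$.*

Indeed, [14] gives a list containing every index with $|c_\alpha|^p\ge\|c\|_p^p/K$ and no index below half this threshold. CountSketch [7] estimates the listed entries to within $K^{-1/2}$ times the $\ell_2$ norm of $c$ without its $K$ largest entries. That error is at most $K^{-1/p}\|c\|_p$.

We apply Theorem 3 to each layer. Let $K$ be the largest power of two not exceeding $\max\{1,R/\log^Cn\}$. The constant $C$ is chosen so that all $L$ structures, with their working memory, occupy $O(R)$ words. If $K=1$ we keep no structure and set $\hat c=0$, which satisfies the same guarantee. In either case $1\le R/K\le\log^{O(1)}n$.

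If $\hat c_\alpha$ is the $l$th largest nonzero entry of its layer in absolute value, let $\mu_\alpha$ be the least power of two that is at least $\max\{1,K/l\}$. If $\hat c_\alpha=0$, let $\mu_\alpha=1$. Then

$$1\le\mu_\alpha\le K,\qquad\sum_{\hat c_\alpha\ne0}\mu_\alpha=O(LK\log(2K)).\tag{2}$$

Let $\mathcal E$ be the event that property 4 of Lemma 2 holds and that Theorem 3 succeeds on all layers. We have $\Pr[\mathcal E]\ge0.98$. From now on we fix the randomness used so far and assume $\mathcal E$.

### 3.2 Truncation and sampling

For $0<\theta\le\infty$ define

$$W^\theta(i,s)=s^{-1/p}\sum_\alpha c_\alpha e_\alpha(i)\,\mathbf 1\!\left[s\le\frac{\theta}{|Q_\alpha|}\right],$$

$$X^\theta(i,s)=W^\theta(i,s)+s^{-1/p}\sum_\alpha\hat c_\alpha e_\alpha(i)\,\mathbf 1\!\left[\frac{\theta}{|Q_\alpha|}<s\le\frac{\theta\mu_\alpha}{|Q_\alpha|}\right].$$

We will sketch $W^\theta$ during the stream and add the second sum at reporting time. Observe that $X^\theta$ vanishes for $s>\theta K$, and that

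$$X^\infty(i,s)=s^{-1/p}x_i,\qquad X^{2\theta}(i,2s)=2^{-1/p}X^\theta(i,s).\tag{3}$$

**Lemma 4.** *There is a constant $C_0\ge1$ such that, for $0<\theta<\theta'\le\infty$ and $D=X^{\theta'}-X^\theta$,*

$$\sup D^2\le C_0L^2\left(\frac{LF}{K\theta}\right)^{1+\beta},\qquad\int D^2\le C_0L^2F\left(\frac{LF}{K\theta}\right)^{\beta}.$$

*The same bounds hold for $W^{\theta'}-W^\theta$ with $K$ replaced by $1$.*

*Proof.* Associate with each $\alpha$ two *terms* $(g,\tau)$, namely

$$(c_\alpha-\hat c_\alpha,\ 1/|Q_\alpha|)\qquad\text{and}\qquad(\hat c_\alpha,\ \mu_\alpha/|Q_\alpha|).$$

Then $X^\theta(i,s)$ is the sum over all terms of $s^{-1/p}g\,e_\alpha(i)\mathbf 1[s\le\theta\tau]$.

Within one layer, $c-\hat c$ differs from $c$ in at most $2K$ entries. Theorem 3 thus gives $\|c-\hat c\|_p^p\le3\|c\|_p^p$, and so $\|\hat c\|_p^p=O(\|c\|_p^p)$. The $l$th largest entry of $\hat c$ satisfies $|\hat c_\alpha|^p\le\|\hat c\|_p^p/l\le\mu_\alpha\|\hat c\|_p^p/K$. Combining these facts with Theorem 3 and property 4 of Lemma 2,

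$$\sum_{\text{terms}}|Q_\alpha||g|^p=O(LF),\qquad\frac{|g|^p}{\tau}=O\!\left(\frac{LF}K\right)\ \text{ for every term.}\tag{4}$$

At most $2L$ terms have a box containing a given $i$. Each contributes $O(s^{-1/p}|g|)\cdot\mathbf 1[s>\theta\tau]$ to $|D(i,s)|$. Since $2/p=1+\beta$, the first bound follows from (4). By Cauchy–Schwarz and $p+p\beta=2$,

$$\int D^2\le O(L)\sum_{\text{terms}}|Q_\alpha|\,g^2\int_{\theta\tau}^\infty s^{-2/p}\,ds=O(L)\sum_{\text{terms}}|Q_\alpha||g|^p\left(\frac{|g|^p}{\theta\tau}\right)^\beta.$$

The second bound also follows from (4). The statement about $W$ is the case $K=1$, $\hat c=0$ of the same argument. ∎

Set $J=\lceil(\log R)/\beta\rceil$ and $\eta=J^{-3}$. Let $B$ be the least power of two with

$$C_0L^2\left(\frac{LR}{KB}\right)^\beta\le\eta^2.\tag{5}$$

Then $B=\log^{O(1)}n$ and $KB\ge LR$. If $\theta\ge B$ and $r=t^pF\le R$, Lemma 4 gives

$$\sup\,(tD)^2\le\eta^2\,\frac rR,\qquad\int(tD)^2\le\eta^2r\left(\frac rR\right)^\beta.\tag{6}$$

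We now define the samples. Put $N=2BK$ and $U=[n]^d\times[N]\subset\mathbb Z^{d+1}$. For $u\in U$, let $i(u)\in[n]^d$ consist of its first $d$ coordinates. Choose $a\in[0,1)^{d+1}$ and $b\in[0,1)$ uniformly, and set

$$s_u=N\cdot\big((a\cdot u+b)\bmod1\big).$$

For $u\ne u'$, the difference $a\cdot(u-u')$ is uniform modulo 1, and $s_u$ is uniform given $a$. Thus the $s_u$ are uniform on $[0,N)$ and pairwise independent. For $f$ vanishing when $s>N$, it follows that

$$\mathbf E\sum_uf(i(u),s_u)=\int f,\qquad\mathbf{Var}\sum_uf(i(u),s_u)\le\int f^2.\tag{7}$$

An independent copy $(s'_u)$ of the samples gives a rough estimate of $F$.

**Lemma 5.** *Let $w_u=W^B(i(u),s'_u)$. From an AMS sketch [1] of $w$ with $O(1)$ counters, one can compute $\tilde F$ such that $F\le\tilde F=O(F)$ with probability at least $0.95$.*

*Proof.* Let $y_u=X^\infty(i(u),s'_u)$. Each of the following four statements holds with probability at least $0.99$.

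First, $\|w-y\|_2\le10\eta F^{1/p}$. Indeed, Lemma 4, (5) and $K\le R$ give $\mathbf E\|w-y\|_2^2\le\eta^2F^{2/p}$.

Second, some $u$ has $s'_u\le100|x_{i(u)}|^p/F$, and hence $\|y\|_2^p\ge F/100$. The number of such $u$ has mean $100$, because $N\ge100$, and variance at most $100$.

Third, no $u$ has $s'_u\le|x_{i(u)}|^p/(100F)$. The expected number of such $u$ is $1/100$.

Fourth, the sum of $y_u^2$ over the $u$ above this last threshold is $O(F^{2/p})$. Its expectation is at most

$$\frac1\beta\sum_{x_i\ne0}x_i^2\left(\frac{|x_i|^p}{100F}\right)^{-\beta}=O(F^{1+\beta}).$$

For large $R$, the number $\eta$ is smaller than any given constant, so these statements imply $\|w\|_2^p=\Theta(F)$. The AMS sketch estimates $\|w\|_2$ within a factor of two with probability $0.99$. Take $\tilde F$ to be a suitable constant times the $p$th power of its estimate. ∎

### 3.3 The Gauge data structure: estimating $\Psi$ and its differences

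Let $k\ge2\log R$ be an even integer. Choose $(h,\sigma):U\to[R]\times\{-1,1\}$ from a $k$-wise independent family. For a vector $z\in\mathbb R^U$, the Gauge structure stores the $R$ counters

$$Y_j(z)=\sum_{h(u)=j}\sigma(u)z_u.$$

This is one row of CountSketch. Our estimator is

$$\hat\Psi(z)=-R\ln\max\{A(z),1/2\},\qquad\text{where }A(z)=\frac1R\sum_j\cos Y_j(z).$$

By linearity, the same counters give $\hat\Psi(tz)$ for every $t$.

In this subsection, fix $z,z'$ with $\Psi(z),\Psi(z')\le V\le R/4$. Put $\Pi=\prod_u(1-\phi(z_u)/R)$ and $\delta=A(z)-\Pi$. Primes denote the corresponding quantities for $z'$, with the same $h$ and $\sigma$.

**Lemma 6.** *$\mathbf E\,\delta^2\le1/R$, and $\mathbf E(\delta-\delta')^2\le8V\|z-z'\|_2^2/R^3+O(2^{-k})$.*

*Proof.* First suppose that $(h,\sigma)$ is fully independent. Then $\mathbf E\cos Y_j(z)=\Pi$, so $\delta$ and $\delta'$ have mean zero.

Let $T=RA(z)$. The Efron–Stein inequality [5, Theorem 3.1] states that $\mathbf{Var}\,T\le\sum_u\mathbf E(T-T_u)^2$ whenever $T_u$ does not depend on $(h(u),\sigma(u))$. Take $T_u$ to be the value of $T$ with $z_u$ set to zero, minus the constant $\phi(z_u)$.

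Let $Z_u$ be the sum of the other signed entries in the bucket of $u$. Write $\chi(y)=\exp(\sqrt{-1}\,y)-1$, so that $\chi$ is 1-Lipschitz and $|\chi|^2=2\phi$. Then

$$T-T_u=\cos(Z_u+\sigma(u)z_u)-\cos Z_u+\phi(z_u)=\mathrm{Re}\big[\chi(Z_u)\,\chi(\sigma(u)z_u)\big].$$

Moreover,

$$\mathbf E\,\phi(Z_u)=1-\prod_{v\ne u}\Big(1-\frac{\phi(z_v)}R\Big)\le\frac VR,\qquad\mathbf E(Z_u-Z'_u)^2\le\frac{\|z-z'\|_2^2}R.$$

Therefore $\mathbf{Var}\,T\le\sum_u4\phi(z_u)V/R\le4V^2/R\le R/4$. For the difference, we have

$$|(T-T_u)-(T'-T'_u)|\le|Z_u-Z'_u|\,|\chi(z_u)|+|\chi(Z'_u)|\,|z_u-z'_u|.$$

Squaring, taking expectations and summing gives $\mathbf{Var}(T-T')\le8V\|z-z'\|_2^2/R$. Dividing by $R^2$ proves both bounds under full independence, with $1/(4R)$ in the first.

It remains to show that $k$-wise independence changes the two second moments by $O(2^{-k})$. Expand the squares and convert products of cosines to sums. Each second moment becomes a constant plus a combination, with total absolute weight $O(1)$, of expectations $\mathbf E\cos S$. Here $S$ is one counter of $z$ or $z'$, or the sum or difference of two.

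Reduce all entries of $z$ and $z'$ modulo $2\pi$ into $[-\pi,\pi]$. This changes neither $\cos S$ nor $\Psi$. Now $S=\sum_u\sigma(u)g_u$, where $g_u$ depends only on $h(u)$ and $|g_u|\le2\pi$. Since $y^2\le(\pi^2/2)\phi(y)$ on $[-\pi,\pi]$, we have $\sum_u\mathbf Eg_u^2=O(V/R)=O(1)$. Under full independence,

$$\frac{\mathbf ES^k}{k!}\le2^{-k}\,\mathbf E\cosh(2S)=2^{-k}\prod_u\mathbf E\cosh(2g_u)\le2^{-k}\prod_u\big(1+O(\mathbf Eg_u^2)\big)=O(2^{-k}).$$

The Taylor polynomial of $\cos S$ of degree $k-1$ has error at most $S^k/k!$. Both this polynomial and $S^k$ have the same expectation under $k$-wise and full independence. The claim follows. ∎

**Theorem 7.** *Let $1\le\lambda\le\sqrt R/4$. With probability at least $1-3/\lambda^2$, both of the following hold:*

$$|\hat\Psi(z)-\Psi(z)|=O(\lambda\sqrt R),\tag{8}$$

$$\big|\big(\hat\Psi(z)-\hat\Psi(z')\big)-\big(\Psi(z)-\Psi(z')\big)\big|=O\!\left(\lambda\sqrt{V/R}\;\|z-z'\|_2+\lambda R\,2^{-k/2}\right).\tag{9}$$

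*Proof.* With the stated probability, each of $|\delta|$, $|\delta'|$ and $|\delta-\delta'|$ is at most $\lambda$ times the square root of its bound in Lemma 6. In particular $|\delta|,|\delta'|\le\lambda/\sqrt R\le1/4$. Since $\Pi\ge1-V/R\ge3/4$, we have $A(z)\ge1/2$, and

$$\hat\Psi(z)-\Psi(z)=\sum_u\rho(\phi(z_u))-R\ln(1+\delta/\Pi),\qquad\text{where }\rho(y)=-R\ln(1-y/R)-y.$$

The same holds for $z'$. The function $\rho$ vanishes at $0$ and is $(4/R)$-Lipschitz on $[0,2]$. Also $|\delta/\Pi|\le1/3$. This proves (8).

Let $H=\sum_u|\phi(z_u)-\phi(z'_u)|$. By (1) and Cauchy–Schwarz, $H\le\sqrt{2V}\,\|z-z'\|_2$. The factors of $\Pi$ and $\Pi'$ lie in $[0,1]$, so $|\Pi-\Pi'|\le H/R$. The left side of (9) is therefore at most

$$\frac{4H}R+\frac{3R}2\left|\frac\delta\Pi-\frac{\delta'}{\Pi'}\right|=O\!\left(\frac HR+R|\delta-\delta'|+|\delta'|H\right).$$

Substituting the bounds on $H$, $\delta'$ and $\delta-\delta'$ proves (9). ∎

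### 3.4 The final algorithm

Define $z^\theta\in\mathbb R^U$ by $z^\theta_u=X^\theta(i(u),s_u)$. The algorithm is given in Figure 2. We take $k$ to be a sufficiently large even multiple of $\log R$.

> 1. Choose $\xi$. If $K>1$, initialize the structure of Theorem 3 for each layer.
> 2. Choose $(s_u)$ and $(s'_u)$. Initialize an AMS sketch and two Gauges, indexed by $\theta\in\{B,2B\}$. The two Gauges share $h$ and $\sigma$.
> 3. **Update:** For each coefficient $c_\alpha$ that changes, say by $v$:
>    - Pass $(\alpha,v)$ to the structure of its layer.
>    - For each $\theta$ and each $u\in Q_\alpha\times[N]$ with $0<s_u\le\theta/|Q_\alpha|$, add $s_u^{-1/p}e_\alpha(i(u))\,v$ to coordinate $u$ of Gauge $\theta$.
>    - Do the same for the AMS sketch, using $s'_u$ and $\theta=B$.
> 4. **Estimator:** Compute $\tilde F$, and output $0$ if $\tilde F=0$. Otherwise compute $\hat c$ and $\mu$, and work on copies of the Gauges.
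>    - For each $\hat c_\alpha\neq0$, each $\theta$, and each $u\in Q_\alpha\times[N]$ with $\theta/|Q_\alpha|<s_u\le\theta\mu_\alpha/|Q_\alpha|$, add $s_u^{-1/p}e_\alpha(i(u))\,\hat c_\alpha$ to coordinate $u$ of Gauge $\theta$. This Gauge now holds the counters of $z^\theta$.
>    - Define $t_j>0$ by $t_j^p=2^{-j}R/\big(1600(2\kappa+1)\tilde F\big)$. Output $\Phi/\kappa$, where
>
> $$\Phi=\frac{\hat\Psi(t_0z^B)}{t_0^p}+\sum_{j=0}^{J-1}\frac{\hat\Psi(t_jz^{2B})-\hat\Psi(t_jz^B)}{t_j^p}.$$

*Figure 2: The algorithm. Section 4 explains how to list the indices $u$.*

**Theorem 8.** *The algorithm of Figure 2 outputs $F\pm O(F/\sqrt R)$ with probability at least $0.89$.*

*Proof.* With probability at least $0.93$, the event $\mathcal E$ occurs and Lemma 5 succeeds. Fix such an outcome. The remaining randomness, $(s_u)$ and $(h,\sigma)$, is independent of it.

Put $r_j=t_j^pF$. Then $r_j=\Theta(2^{-j}R)$ and $r_j\le2^{-j}R/(1600(2\kappa+1))$. Define

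$$G(\theta,t)=\int\phi(tX^\theta).$$

By (7), $\mathbf E\,\Psi(tz^\theta)=G(\theta,t)$ for $\theta\in\{B,2B\}$. By (3) and a change of variables, $G(\infty,t_j)=\kappa r_j$. By (1) and (6),

$$G(\theta,t_j)\le(2\kappa+1)r_j\qquad\text{for }\theta\in\{B,2B\}.\tag{10}$$

*The telescoping identity.* The second part of (3) gives $G(2B,t)=2G(B,2^{-1/p}t)$. Thus $G(2B,t_j)/t_j^p=G(B,t_{j+1})/t_{j+1}^p$, and

$$\frac{G(B,t_0)}{t_0^p}+\sum_{j=0}^{J-1}\frac{G(2B,t_j)-G(B,t_j)}{t_j^p}=\frac{G(B,t_J)}{t_J^p}.\tag{11}$$

By (1), Cauchy–Schwarz, (6) and (10),

$$|G(B,t_J)-\kappa r_J|\le\big(\eta^2r_J(r_J/R)^\beta\big)^{1/2}\big((3\kappa+1)r_J\big)^{1/2}=O\big(r_J2^{-J\beta/2}\big)=O(r_J/\sqrt R).$$

So (11) equals $\kappa F\pm O(F/\sqrt R)$. We compare $\Phi$ with the left side of (11), term by term.

*The load of the Gauges.* By (10), the sum of $\Psi(t_jz^\theta)$ over all $j$ and both $\theta$ has expectation at most $R/400$. With probability $0.99$, all these quantities are at most $R/4$, as Theorem 7 requires.

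*The first term.* Since $\phi^2\le2\phi$, (7) and (10) give $\mathbf{Var}\,\Psi(t_0z^B)=O(R)$. Apply Chebyshev's inequality, and then (8) with $\lambda=20$. Except with probability $0.02$, we get $\hat\Psi(t_0z^B)=G(B,t_0)\pm O(\sqrt R)$. After division by $t_0^p=\Theta(R/F)$, the error is $O(F/\sqrt R)$.

*The differences.* Put $\lambda=1000J$, which is at most $\sqrt R/4$ for large $R$. Fix $j<J$, and write $z=t_jz^{2B}$ and $z'=t_jz^B$. By (7), (1), (6) and (10),

$$\mathbf{Var}\big(\Psi(z)-\Psi(z')\big)\le\eta^2\frac{r_j}R\big(G(2B,t_j)+G(B,t_j)\big)=O(\eta^2r_j^2/R).$$

Also $\mathbf E\|z-z'\|_2^2\le\eta^2r_j$ by (6). Except with probability $3/\lambda$ over the samples, Markov's and Chebyshev's inequalities therefore give

$$\Psi(z)+\Psi(z')=O(\lambda r_j),\qquad\|z-z'\|_2^2\le\lambda\eta^2r_j,$$

$$\Psi(z)-\Psi(z')=G(2B,t_j)-G(B,t_j)\pm O\big(\sqrt\lambda\,\eta r_j/\sqrt R\big).$$

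Fix such samples and apply (9) with $V=\max\{\Psi(z),\Psi(z')\}$. Except with probability $3/\lambda^2$,

$$\hat\Psi(z)-\hat\Psi(z')=G(2B,t_j)-G(B,t_j)\pm O\!\left(\frac{\lambda^2\eta\,r_j}{\sqrt R}+\lambda R\,2^{-k/2}\right).$$

We have $\lambda^2\eta=O(1/J)$. Since $r_j=\Omega(R^{1-1/\beta})$, our choice of $k$ makes the second error term no larger than the first. After division by $t_j^p=r_j/F$, the error is $O(F/(J\sqrt R))$.

By a union bound, this holds for all $j<J$ except with probability $0.01$. Adding the errors gives $\Phi=\kappa F\pm O(F/\sqrt R)$. The total failure probability is at most $0.07+0.01+0.02+0.01=0.11$. ∎

## 4. IMPLEMENTING THE FINAL ALGORITHM

Figure 2 uses real numbers, and it assumes that the relevant samples in a box can be listed quickly. We deal with these points in turn. Note that $|U|=n^{O(1)}$. Every threshold with which a sample is compared is a power of two in $[n^{-d},N]$. We call these $O(\log n)$ numbers *cutoffs*.

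**Lemma 9.** *Truncate $a$, $b$, their independent copies, and the resulting weights $s^{-1/p}$ to $C_1\log n$ fractional bits, for a sufficiently large constant $C_1$. Then Theorem 8 holds with probability at least $0.88$, and each counter can be stored exactly in $O(\log(nmM))$ bits.*

*Proof.* For a suitable constant $C_2$, a union bound shows that with probability $0.99$ no $s_u$ or $s'_u$ lies within $n^{-C_2}$ of zero or of a cutoff. Truncation moves $N(a\cdot u+b)$ by at most $n^{O(1)-C_1}$. For large $C_1$, no sample crosses a cutoff or wraps around, and each weight changes by at most $n^{O(1)-C_1}$.

The rounded weight of a sample is the same on every update, so the error in a counter depends only on the final coefficients. By Lemma 2 and (4), all $|c_\alpha|$ and $|\hat c_\alpha|$ are $O((LF)^{1/p})$. Each counter therefore changes by at most $n^{O(1)-C_1}F^{1/p}$.

Such a change preserves Lemma 5, and the proof of Theorem 8 applies to any $\tilde F$ satisfying that lemma. The estimator $\hat\Psi$ is $2R$-Lipschitz in the maximum norm of the counters. Moreover $t_j\le(R/F)^{1/p}$ and $t_j^{-p}\le n^{O(1)}F$. So $\Phi$ changes by at most $n^{O(1)-C_1}F\le F/\sqrt R$.

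Finally, the values $e_\alpha(i)$ have a common denominator of size $n^{O(1)}$, because node spacings are powers of two. All counters are thus integer multiples of one unit of size $n^{-O(1)}$, and their magnitude is $(nmM)^{O(1)}$. ∎

Listing samples is a lattice problem in fixed dimension. Bhore, Bringmann, Chan and Wang [4], building on [23], similarly use integer programming to find hashed points in a geometric object. We give a direct argument because we also need a bound on the working memory.

**Lemma 10.** *With probability at least $0.99$ the following holds, for both sets of truncated samples, every box $Q=Q_\alpha$ and every cutoff $S$. The indices $u\in Q\times[N]$ with $s_u\le S$ can be listed in $(1+|Q|S)\log^{O(1)}n$ time using $O(1)$ words.*

*Proof.* Let $\tilde a$ be the truncation of $a$, and let $Q$ have side lengths $n_1,\dots,n_d$. Consider the lattice

$$\mathcal L=\{(u,\ \tilde a\cdot u-y):u\in\mathbb Z^{d+1},\ y\in\mathbb Z\}\subset\mathbb R^{d+2}.$$

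Each desired index gives a point of $\mathcal L$ in a known box with sides $n_1,\dots,n_d,N,S/N$. Let $Z$ be the number of lattice points in the box centered at the origin that has these numbers as half-sides. Then $Z$ depends on the layer and on $S$, but not on the position of $Q$.

At most three of the points counted by $Z$ have $u=0$. For any other $u$ in range, $a\cdot u$ is uniform modulo 1, and $|\tilde a\cdot u-a\cdot u|\le S/N$ for large $C_1$. So the expected number of admissible $y$ is at most $4S/N$. It follows that

$$\mathbf EZ\le3+3^{d+1}|Q|N\cdot\frac{4S}N=O(1+|Q|S).$$

There are $O(L\log n)$ choices of layer, cutoff and set of samples. With probability $0.99$, all of them satisfy $Z=O(L\log n)(1+|Q|S)$.

It remains to list the points in $Z\log^{O(1)}n$ time. Rescale the axes by powers of two so that the target box is a unit cube. The LLL algorithm [16, Propositions 1.6 and 1.26] finds a basis $v_1,\dots,v_{d+2}$ of the rescaled lattice such that $\prod_l\|v_l\|_2$ is at most a constant times the determinant. In fixed dimension it takes $\log^{O(1)}n$ time and stores $O(1)$ integers of $O(\log n)$ bits.

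By Cramer's rule and Hadamard's inequality, any vector $v=\sum_l\zeta_lv_l$ has $|\zeta_l|=O(\|v\|_2/\|v_l\|_2)$. Hence the $l$th coordinate of a lattice point in the cube is within $O(1/\|v_l\|_2)$ of the $l$th coordinate of a fixed corner. We run through these $O(\prod_l(1+1/\|v_l\|_2))$ candidates and test each one.

On the other hand, every integer combination with $|\zeta_l|\le1/((d+2)\|v_l\|_2)$ for all $l$ has length at most $1$, and so is counted by $Z$. There are $\Omega(\prod_l(1+1/\|v_l\|_2))$ such combinations. The number of candidates is therefore $O(Z)$. ∎

*Proof of Theorem 1.* Run Figure 2 with the precision of Lemma 9, and declare failure if a listing exceeds the time bound of Lemma 10. The success probability is at least $0.87$. A suitable $R=\Theta(\varepsilon^{-2})$ makes the error at most $\varepsilon F$.

*Space.* The Gauges, their copies, the structures of Theorem 3 and the vector $\hat c$ take $O(R)$ words. The pair $(h,\sigma)$ is given by a polynomial of degree less than $k=O(\log R)$ over a binary field of size $n^{O(1)}$. Everything else takes $O(1)$ words.

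*Update time.* An update changes $O(L)$ coefficients. Each requires at most one heavy hitter update and three listings with $|Q|S\le2B$. Hashing a listed index takes $\log^{O(1)}n$ time. So does computing its weight, by binary search, since $p$ is a fixed rational. The total is $\log^{O(1)}n$.

*Reporting time.* Recovering and sorting $\hat c$ takes $O^*(R)$ time. By (2) and Lemma 10, the listings in Step 4 take $O^*(BK)=O^*(R)$ time. Computing $\Phi$ requires $O(JR)$ evaluations of elementary functions. It suffices to compute these, and $\kappa$, to $O(\log(nmM))$ bits. Standard series do this in $O^*(1)$ time each, using $O(1)$ words.

Finally, suppose $R>n^d$. Then we store all of the at most $(2n)^d$ coefficients of Lemma 2, and reconstruct each $x_i$ at reporting time. This meets the same bounds. ∎

## 5. OPTIMALITY OF THE SPACE BOUND

Point updates already require $\Omega(\min\{n,m,\varepsilon^{-2}\log(\varepsilon^2mM)\})$ bits [15]. For point updates, the dependence on $n$ can be reduced to an additive $\log\log n$. For intervals it cannot. The proof below adapts the reduction of [15], with lengths in the role of magnitudes.

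**Theorem 11.** *Let $0<p<2$, $\varepsilon<1/100$, $n\ge2\varepsilon^{-2}$ and $m\ge\varepsilon^{-2}\log n$. A 1-pass algorithm that outputs $(1\pm\varepsilon)F$ with probability $2/3$ needs $\Omega(\varepsilon^{-2}\log(\varepsilon^2n))$ bits, even when $d=1$, $q=0$ and $M=1$.*

*Proof.* Let $k$ be the largest odd integer below $1/(1600\varepsilon^2)$. Put $D=200k$ and $T=\lfloor\log(\varepsilon^2n)\rfloor$. Alice holds $y_0,\dots,y_{T-1}\in\{-1,1\}^k$. Bob holds a pair $(j,i)$ and all $y_{j'}$ with $j'>j$, and must output $y_{j,i}$. By the lower bound for augmented indexing [3], a one-way public-coin protocol with success probability $0.58$ needs $\Omega(kT)$ bits.

The players share uniformly random $g_0,\dots,g_{D-1}\in\{-1,1\}^k$. They fix disjoint intervals $I_{j',l}$ of length $2^{j'}$, for $j'\in[T]$ and $l\in[D]$. These fit in $[n]$.

Alice adds $\mathrm{sign}\langle g_l,y_{j'}\rangle$ to each $I_{j',l}$ and sends the state of the algorithm. Bob cancels her updates for $j'>j$ and subtracts $g_{l,i}$ from each $I_{j,l}$. There are at most $2DT\le m$ updates. Let $H$ count the $l$ with $\mathrm{sign}\langle g_l,y_j\rangle\ne g_{l,i}$. Then

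$$F=(2^j-1)D+2^{j+p}H\le5\cdot2^jD.$$

So a correct estimate determines $H$ to within $5\varepsilon D<D/(8\sqrt k)$.

The variable $H$ is binomial with mean $D(1-\omega y_{j,i})/2$. Here $\omega\ge1/(2\sqrt k)$ is the probability that $k-1$ random signs sum to zero. By Chebyshev's inequality, $H$ is within $D/(8\sqrt k)$ of its mean except with probability $16k/D=0.08$. Comparing the estimate of $H$ with $D/2$ thus recovers $y_{j,i}$ with probability at least $2/3-0.08>0.58$. ∎

Both lower bounds apply for every $d$ and $q$, by using constant updates along one line of the grid. If $\min\{n,m\}\ge\varepsilon^{-2-\gamma}\log(nmM)$ for a fixed $\gamma>0$, they are $\Omega(\varepsilon^{-2}\log(mM))$ and $\Omega(\varepsilon^{-2}\log n)$ respectively.

For $1/100\le\varepsilon<1/2$, the bound $\Omega(\log n)$ follows more simply. Alice adds her $j$th bit, taken in $\{0,1\}$, to an interval of length $10^j$. Once Bob cancels the longer intervals, $F$ is at least $10^j$ if his bit is $1$ and at most $10^j/9$ otherwise. Hence the space in Theorem 1 is optimal up to a constant factor throughout the stated range.
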